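# Monotonic Floating-Point Evaluation of Increasing Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums and inner products built from IEEE 754 operations are monotonic, but for more general expressions monotonicity is usually secured with extra precision. We prove that it can be secured by algebra alone. Every polynomial whose partial derivatives are positive on the unit cube equals a constant plus a positive combination of formulas built from the variables by the operations $ab$ and $1-(1-a)(1-b)$. In this form it is monotonic on the cube in every precision and rounding mode, even when these change from one operand to the next. For a fixed number of variables, the size of the formula is polynomial in the degree and a condition number. If derivatives may vanish, then all nondecreasing polynomials of degree at most $d$ in $n$ variables have branch-free algorithms that are monotonic in this sense if and only if $n=1$ or $d\le2$. In the same model, with real inputs and separately rounded operands, a monotonic branch-free algorithm for multiplying nonnegative $k\times k$ matrices needs $2k^3-k^2$ operations, which the classical algorithm attains.

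## 1 Introduction

Let $I=[0,1]$, and write $x\le y$ for vectors when $x_i\le y_i$ for all $i$. A function $f$ on $I^n$ is *nondecreasing* if $x\le y$ implies $f(x)\le f(y)$. Rounding errors can destroy this property, however small they are. The loss matters in bisection algorithms [2], interval arithmetic and libraries of elementary functions.

Mikaitis [1] proved that summation and inner products remain monotonic when they are assembled from IEEE 754 operations, and that a common class of multi-term hardware adders is not monotonic. The positive results hold because each rounded operation is monotonic and the operations are composed in a way that respects order. They need no error analysis and hold in every precision.

That argument breaks down once an increasing quantity is added to a decreasing one, as typically happens when a polynomial has coefficients of both signs. We ask how far it can nevertheless be taken: *which functions have an algorithm that stays monotonic however its operations are rounded, and at what cost?*

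### 1.1 An example in binary32 arithmetic

The polynomial $s(x)=3x^2-2x^3$ is increasing on $I$. Evaluate it as $x^2(3-2x)$ in binary32 with round-to-nearest, and put $u=2^{-24}$. For the following two inputs the factor $3-2x$ is computed exactly.

| $x$ | computed $x^2$ | $3-2x$ | computed $s(x)$ |
|---|---|---|---|
| $1-2897u$ | $1-5793u$ | $1+5794u$ | $1-u$ |
| $1-2896u$ | $1-5792u$ | $1+5792u$ | $1-2u$ |

The larger input gives the smaller output. Now define
$$a\vee b=1-(1-a)(1-b).$$
Since $(x\vee x)^2=4x^2-4x^3+x^4$ and $x^2\vee x^2=2x^2-x^4$, we have
$$s(x)=\tfrac12(x\vee x)^2+\tfrac12\,(x^2\vee x^2).\tag{1}$$
The right-hand side is monotonic on $I$ in every precision and rounding mode. It passes through polynomials of higher degree whose leading terms cancel. Our main theorem says that an identity of this kind exists for every polynomial with positive partial derivatives on the cube.

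### 1.2 Monotonic evaluation in literature

#### 1.2.1 Particular formulas and particular precisions

Kahan [3] proved that several specific expressions, such as $z/(1+z)$ and $2y-y^2$, remain monotonic in binary arithmetic on suitable ranges. Dunham [4] studied forms of approximation whose computed values are provably monotonic. Ferguson and Brightman [5] obtain monotonicity by making the evaluation error small compared with the change of the function between consecutive inputs. This is the practical method for a fixed format, but it ties the working precision to the spacing of the inputs and to the slope of the function.

#### 1.2.2 Series-parallel formulas

The operations $ab$ and $a\vee b$ give the reliability of two components in series and in parallel. Moore and Shannon [6] and Valiant [7] iterated such formulas to approximate step functions, and we use their amplification idea. Papadimitriou, Petti and Vempala [8] studied convex combinations of these formulas in one variable, including the two quartics in (1), and approximated staircase functions with them. We need exact identities, and obtain as a by-product a complete description of their convex hull.

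#### 1.2.3 Certificates and lower bounds

Our main theorem is a counterpart, for monotonicity, of the positivity certificates of Krivine [9] and Handelman [10]. Absorbing a small remainder into a strictly positive margin is a standard device in that subject.

Demmel, Dumitriu and Holtz [11] asked which polynomials can be evaluated *accurately* for all admissible rounding errors, and our question is modelled on theirs. Miller [12] showed that strong numerical stability forces cubically many multiplications in matrix multiplication. Xie et al. [13] obtain the classical count for bilinear algorithms under a condition on which rows each product may read. Our lower bound assumes monotonicity instead, and allows arbitrary straight-line programs with division.

### 1.3 Contributions

In the model of Section 2.1, we prove the following.

1. Every polynomial with positive partial derivatives on $I^n$ has a monotonic algorithm without divisions, of polynomial size for fixed $n$ (Theorem 3.6). A rational function with positive partial derivatives and a denominator that does not vanish on $I^n$ needs one division (Corollary 3.7).
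2. Every nondecreasing polynomial on $I$ has a monotonic algorithm (Theorem 3.10). So does every nondecreasing quadratic on $I^n$, but a cubic in two variables has none (Theorem 3.12).
3. A monotonic algorithm for polynomials without constant terms yields a monotone Boolean circuit of no greater size (Theorem 3.13). Hence the classical matrix multiplication algorithm is optimal among monotonic algorithms.

## 2 Background

### 2.1 Floating-point arithmetic and algorithms

Let $\mathbb F_p$ be the set of binary floating-point numbers of precision $p\ge1$, with unbounded exponent range. A *rounding of precision $p$* is a nondecreasing map $\rho:\mathbb R\to\mathbb R$ that fixes every element of $\mathbb F_p$. Examples are the IEEE 754 rounding modes, rounding to a wider format, double rounding and the identity. Every rounding fixes $0$ and $1$ and satisfies $|\rho(t)-t|\le2^{1-p}|t|$. On $I$ it also satisfies $|\rho(t)-t|\le2^{-p}$.

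An *algorithm* is a straight-line program. Its nodes are the inputs $x_1,\dots,x_n$, real constants, and operations $+,-,\times,/$ on earlier nodes. In exact arithmetic each node is a rational function of $x$, and division by the zero function is not allowed. The algorithm *evaluates* $f$ if its exact output is $f$.

An *arithmetic of precision $p$* assigns three roundings of precision $p$ to each operation, which then returns
$$\rho_0\big(\rho_1(a)\circ\rho_2(b)\big).$$
The assignment may vary between operations, but it does not depend on the input. This covers uniform IEEE 754 arithmetic, fused operations, and mixed-precision computation in which operands are converted when they are read. As in [1], inputs are real numbers.

An algorithm is **monotonic** if, for every $p$ and every arithmetic of precision $p$, its computed outputs are defined and nondecreasing on $I^n$. It is **eventually monotonic** if, for some $p$, every arithmetic of precision $p$ gives outputs that are nondecreasing on the part of $I^n$ where no division by zero occurs. Our constructions have the first property. Our negative results rule out even the second.

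### 2.2 Monotonicity of series-parallel formulas

Let $\mathcal S$ be the smallest set of polynomials that contains $x_1,\dots,x_n$ and is closed under $ab$ and $a\vee b$. Every $g\in\mathcal S$ has $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$. Its degree is the number of occurrences of variables in its formula. Let $\mathcal C_D$ be the set of polynomials
$$c_0+\sum_{j=1}^Nc_jg_j,\qquad c_0\in\mathbb R,\quad c_j\ge0,\quad g_j\in\mathcal S,\quad\deg g_j\le D,\tag{2}$$
and let $\mathcal C=\bigcup_D\mathcal C_D$. Each $\mathcal C_D$ is a finitely generated, hence closed, convex cone.

**Theorem 2.1.**

(a) *Formula (2) is a monotonic algorithm. If it evaluates $f$ and $1\le N\le2^p$, its error on $I^n$ is $O((D+N)2^{-p})\max_{I^n}|f|$.*

(b) *If $\psi_1,\dots,\psi_N$ have monotonic algorithms, $c_j\ge0$ for $j\ge1$, and $m$ is odd, then $c_0+\sum c_j\psi_j^m$ has a monotonic algorithm.*

*Proof.* (a) Roundings preserve order and map $I$ into $I$. Multiplication preserves order on $I^2$, and $1-a$ reverses it, which happens twice in $a\vee b$. So each computed $g_j$ is nondecreasing with values in $I$. Multiplication by nonnegative constants and addition also preserve order.

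Each $g_j$ involves at most $12D$ roundings. Each contributes at most $2^{-p}$, and multiplication by numbers in $I$ does not amplify errors. In the final sum each term meets at most $3N+3$ roundings, and $|c_0|+\sum_{j\ge1}c_j\le3\max|f|$. This gives the error bound.

(b) Compute $t^m$ by repeatedly multiplying by $t$. For $t\ge0$, every computed power is nonnegative and nondecreasing in $t$. For $t\le0$, the computed $k$th power times $(-1)^k$ is nonnegative and nonincreasing, by induction on $k$. Thus the computed $m$th power is nondecreasing on $\mathbb R$. ∎

## 3 Results

Put $\ell=x_1+\dots+x_n$. To represent $f$, we approximate $f-\ell$ by a member of $\mathcal C$ and absorb the remainder into $\ell$. The difficulty is that the remainder has high degree and its coefficients may be huge. Lemma 3.3 overcomes this. Constants denoted by $O(1)$ depend only on $n$.

### 3.1 Absorbing a remainder

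Let $\mathcal K_D$ be the convex hull of $0$, $1$ and the members of $\mathcal S$ of degree at most $D$. Both $ab$ and $a\vee b$ are affine in each argument, so
$$a\in\mathcal K_D,\ b\in\mathcal K_E\quad\Longrightarrow\quad ab,\ a\vee b\in\mathcal K_{D+E}.\tag{3}$$

For a polynomial $r$ of degree at most $D$, let $\|r\|_D$ be the least value of $\sum|c_j|$ over all representations $r=\sum c_jg_j$ with $g_j\in\mathcal S\cup\{1\}$ and $\deg g_j\le D$. This is a norm, and it does not increase with $D$. Since nonconstant monomials lie in $\mathcal S$, it is at most the sum of the absolute values of the coefficients of $r$. Also $\|qr\|_{D+E}\le\|q\|_D\|r\|_E$.

If $g\in\mathcal K_D$, the weight of the constant $0$ in its convex combination is $1-g(\mathbf1)$, and the weight of the constant $1$ is $g(\mathbf0)$. Therefore
$$\|g\|_D\le g(\mathbf1),\qquad\|1-g\|_D\le2\,(1-g(\mathbf0)).\tag{4}$$

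**Lemma 3.1.** *If $\deg r\le D$, then $D\|r\|_D\,\ell+r\in\mathcal C_D$.*

*Proof.* It suffices to show that $(\deg g)\ell-g\in\mathcal C_{\deg g}$ for $g\in\mathcal S$. This is clear for a variable. Otherwise $g$ is one of $ab$ and $a\vee b$. Let $g^*$ be the other, so that $g+g^*=a+b$. Then
$$(\deg g)\ell-g=\big((\deg a)\ell-a\big)+\big((\deg b)\ell-b\big)+g^*,$$
and induction applies. ∎

### 3.2 Steps, and a bound on the norm

**Lemma 3.2.** *For $0<\delta\le1$ and $H\ge1$ there are an integer $L\le(2H/\delta)^{O(1)}$ and a nondecreasing polynomial $\sigma:[-4,4]\to I$ such that*

1. *$\sigma(y)+\sigma(-y)=1$ and $\sigma(-\delta)\le2^{-H}$;*
2. *$\sigma(\alpha+\beta x_i)\in\mathcal K_L$ whenever $\beta\ge0$ and $[\alpha,\alpha+\beta]\subseteq[-4,4]$.*

*The constant in the bound on $L$ is absolute.*

*Proof.* Let $\sigma(y)$ be the $k$th iterate of $s$ at $\frac12+\frac y8$, and let $L=4^k$. The affine function $\frac12+\frac18(\alpha+\beta x_i)$ lies in $\mathcal K_1$. By (1) and (3), $s$ maps $\mathcal K_D$ into $\mathcal K_{4D}$. This gives property 2. The symmetry follows from $s(1-t)=1-s(t)$.

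For $0\le e\le\frac13$ we have $s(\frac12-e)=\frac12-\frac32e+2e^3\le\frac12-\frac54e$. So $O(\log(2/\delta))$ iterations take $\frac12-\frac\delta8$ below $\frac16$. Since $3s(t)\le(3t)^2$, a further $\lceil\log_2H\rceil$ iterations take it below $2^{-H}$. ∎

A polynomial bounded by $1$ on $I$ can have exponentially large coefficients. The next lemma shows that series-parallel formulas of polynomially larger degree represent it with small coefficients.

**Lemma 3.3.** *There is an absolute integer constant $c$ such that every polynomial $q$ in one variable of degree at most $d$, where $d\ge1$, satisfies*
$$\|q\|_{(2d)^c}\le12d^2\max_I|q|.$$

*Proof.* Assume $\max_I|q|\le1$. Markov's inequality [14] states that $\max_I|q'|\le2d^2\max_I|q|$, so $\max_I|q^{(j)}|\le(2d^2)^j$. Put $\delta=1/(10d^2)$ and $B=2d^2e^{6d^2}$. Taylor's formula gives three bounds:

- $|q'|\le3d^2$ on $[-\delta,1+\delta]$;
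- $|q'|\le B$ on $[-3,3]$;
- for $\tau\in I$, the absolute values of the coefficients of $q'(\tau x\pm2)$ sum to at most $B$.

Choose $H=O(d^2)$ with $B2^{-H}\le\frac1{20}$, and take $\sigma$ and $L$ from Lemma 3.2. Define
$$(Tq)(x)=q(x-2)+\int_{-2}^2q'(x-y)\,\sigma(y)\,dy.$$
The linear map $T$ preserves the space of polynomials of degree at most $d$. If $\sigma$ were the exact unit step, $T$ would be the identity. Splitting the integral at $|y|=\delta$ therefore gives
$$\max_I|Tq-q|\le\tfrac12\cdot2\delta\cdot3d^2+4B2^{-H}\le\tfrac12.\tag{5}$$

To bound the norm of $Tq$, substitute $w=x-y$ and move the limits of integration to $\pm2$. This yields the polynomial identity
$$Tq=q(0)+\int_0^2q'(w)\,\sigma(x-w)\,dw-\int_{-2}^0q'(w)\big(1-\sigma(x-w)\big)dw+E_++E_-,$$
where
$$E_+=\int_0^1x\,q'(\tau x+2)\,\sigma\big((1-\tau)x-2\big)\,d\tau,$$
$$E_-=\int_0^1x\,q'(\tau x-2)\Big(1-\sigma\big((1-\tau)x+2\big)\Big)d\tau.$$
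Every occurrence of $\sigma$ here is, as a polynomial in $x$, a member of $\mathcal K_L$. By (4) and submultiplicativity, the terms have the following bounds in the norm $\|\cdot\|_{L+d}$.

| Term | Bound |
|---|---|
| $q(0)$ | $1$ |
| $w\in[0,1+\delta]$ | $3d^2(1+\delta)$ |
| $w\in[1+\delta,2]$ | $B2^{-H}$ |
| $w\in[-\delta,0]$ | $6d^2\delta$ |
| $w\in[-2,-\delta]$ | $4B2^{-H}$ |
| $E_+$ and $E_-$ together | $3B2^{-H}$ |

The total is at most $3d^2+2.3\le6d^2$.

By (5), $T$ is invertible, and its inverse has norm at most $2$ in the maximum norm on $I$. Writing $q=T(T^{-1}q)$ gives $\|q\|_{L+d}\le12d^2$. Finally, $L+d\le(2d)^c$ for an absolute $c$. ∎

Write $\|r\|_{C^m}$ for the maximum on $I^n$ of the absolute values of the partial derivatives of $r$ of order at most $m$. The next lemma shows that the margin needed to absorb $r$ does not depend on its degree.

**Lemma 3.4.** *There are $m\ge1$ and $K\ge1$, depending only on $n$, such that every polynomial $r$ of degree at most $D$, where $D\ge1$, satisfies*
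$$K\|r\|_{C^m}\,\ell+r\in\mathcal C_{n(2D)^c}.$$

*Proof.* Expand $r=\sum_ka_kP_k$, where $P_k$ is the product of the Chebyshev polynomials of degrees $k_i$ in the variables $2x_i-1$. The constant term needs no absorption, so let $j=\max_ik_i\ge1$.

Lemma 3.3 gives $\|P_k\|_{n(2j)^c}\le(12j^2)^n$. By Lemma 3.1,
$$n(2j)^c(12j^2)^n|a_k|\,\ell+a_kP_k\in\mathcal C_{n(2D)^c}.$$
Up to bounded factors, the $a_k$ are the Fourier coefficients of $r$ after the substitution $x_i=(1+\cos\theta_i)/2$. Integrating by parts $m$ times gives $|a_k|=O(j^{-m})\|r\|_{C^m}$.

There are $O(j^{n-1})$ indices $k$ for each $j$. With $m=c+3n+1$, the coefficients of $\ell$ therefore sum to $O(\sum_jj^{-2})\|r\|_{C^m}$. ∎

### 3.3 Polynomials with positive partial derivatives

We now construct the approximation whose remainder is to be absorbed.

**Lemma 3.5.** *Let $0<w,\delta\le1$ and $J=[-w,1+w]^n$. Let $h$ be nondecreasing on $J$ and Lipschitz there with constant $\Lambda>0$ in the maximum norm. There are $D\le(2/\delta)^{O(1)}$ and a polynomial $G$ such that $|G-h|\le3\Lambda\delta$ on $J$, and $G(x-y)\in\mathcal C_D$ for every fixed $y\in[-w,w]^n$.*

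*Proof.* Take a grid $\Gamma\subset J$ with at most $(5/\delta)^n$ points, such that every $x\in J$ has a $\gamma\in\Gamma$ with $x-\delta\mathbf1\le\gamma\le x$. Put $h_0=\min_Jh$, $\theta=\Lambda\delta$ and $M=\lceil3/\delta\rceil$. Choose $H=O(\log(2/\delta))$ with $M(n+|\Gamma|)2^{-H}\le1$, and take $\sigma$ and $L$ from Lemma 3.2. Define
$$U_j(x)=\bigvee_{\substack{\gamma\in\Gamma\\h(\gamma)\ge h_0+j\theta}}\ \prod_{i=1}^n\sigma(x_i-\gamma_i+\delta),\qquad G=h_0+\theta\sum_{j=1}^MU_j,$$
where an empty join is $0$. By Lemma 3.2 and (3), $G(x-y)\in\mathcal C_D$ with $D=n|\Gamma|L$.

Fix $x\in J$ and put $\tau=(h(x)-h_0)/\theta\in[0,M]$. A join of numbers in $I$ lies between their maximum and their sum.

- If $j\le\tau-1$, the grid point just below $x$ occurs in the join, so $U_j(x)\ge1-n2^{-H}$.
- If $j>\tau+2$, every $\gamma$ in the join has $x_i<\gamma_i-2\delta$ for some $i$, since otherwise $h(x)\ge h(\gamma)-2\theta$. So $U_j(x)\le|\Gamma|2^{-H}$.

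All $U_j(x)$ lie in $I$, and hence $|\sum_jU_j(x)-\tau|\le3$. ∎

**Theorem 3.6.** *Let $f$ be a polynomial of degree $d$ in $n$ variables, with $\mu=\min_i\min_{I^n}\partial_if>0$. Put $\kappa=(f(\mathbf1)-f(\mathbf0))/\mu$. Then*
$$f=f(\mathbf0)+\sum_{j=1}^Nc_jg_j,\qquad c_j>0,\quad g_j\in\mathcal S,$$
*where $N$ and the degrees of the $g_j$ are at most $(2d\kappa)^{O(1)}$, with exponent depending only on $n$. In particular, $f$ has a monotonic algorithm with $(2d\kappa)^{O(1)}$ additions, subtractions and multiplications.*

*Proof.* Normalize so that $f(\mathbf0)=0$ and $\mu=2$. Then $0\le f\le2\kappa$ on $I^n$, and $\kappa\ge1$. Put $h=f-\ell$, so that $\partial_ih\ge1$ on $I^n$. Take $m$ and $K$ from Lemma 3.4.

By Markov's inequality and Taylor's formula, the derivatives of $h$ of order at most $m+1$ are bounded on $[-d^{-2},1+d^{-2}]^n$ by some $A\le(2d\kappa)^{O(1)}$, with $A\ge1$. Put
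$$w=\min\{d^{-2},\,1/(2KnA)\}.$$
On $J=[-w,1+w]^n$, the function $h$ is then nondecreasing and has Lipschitz constant $nA$.

Fix a smooth probability density supported in $[-1,1]^n$, and rescale it to a density $\omega$ supported in $[-w,w]^n$. Then
$$\|h-h*\omega\|_{C^m}\le nAw\le\frac1{2K}.$$

Apply Lemma 3.5 to $h$. The polynomial $G*\omega$ is an average of the translates $G(x-y)$, so it lies in the closed convex cone $\mathcal C_D$. Placing the derivatives on $\omega$ gives
$$\|(h-G)*\omega\|_{C^m}=O(w^{-m}A\delta).$$
This is at most $1/(2K)$ for a suitable $\delta\ge(2d\kappa)^{-O(1)}$.

The polynomial $r=h-G*\omega$ thus has $\|r\|_{C^m}\le1/K$ and degree at most $\max(d,D)\le(2d\kappa)^{O(1)}$. By Lemma 3.4,
$$f=G*\omega+(\ell+r)\in\mathcal C_{D'},\qquad D'\le(2d\kappa)^{O(1)}.$$
Carathéodory's theorem for cones reduces the number of terms to at most $(D'+1)^n$. Theorem 2.1 completes the proof. ∎

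**Corollary 3.7.** *Let $f=P/Q$, where $P$ and $Q$ are polynomials, and suppose that $Q>0$ and all $\partial_if>0$ on $I^n$. Then $f$ has a monotonic algorithm with one division.*

*Proof.* For large $k$, the polynomial $v=Q(1+\ell)^k/Q(\mathbf0)$ has positive partial derivatives on $I^n$, and $v(\mathbf0)=1$. Evaluated by Theorem 3.6, it is nondecreasing and at least $1$ in every arithmetic. Hence the computed value of $Y=1-1/v$ is nondecreasing and lies in $I$.

Write $f=R/v$ with $R$ a polynomial. For a polynomial $h$, define the polynomial
$$F(x,y)=R\,(1-y)+h\,\big(1-v(1-y)\big)=f+(hv-R)(y-Y).$$
For small $\varepsilon>0$, the function $f+\varepsilon(y-Y)$ has positive partial derivatives on $I^{n+1}$. If $h$ is close enough to $(R+\varepsilon)/v$ in $C^1$, then so does $F$. Apply Theorem 3.6 to $F$, and evaluate $f=F(x,Y)$. ∎

### 3.4 Polynomials with critical points

In one variable the positivity of the derivative can be dropped. We remove the zeros of $f'$ one at a time, using the following identity.

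**Lemma 3.8.** *For odd $m\ge3$ there are finitely many $\lambda_a>0$ and polynomials $\xi_a$ with $\xi_a(0)=1$ such that $1+t=\sum_a\lambda_a\xi_a(t)^m$.*

*Proof.* In the space of polynomials of degree at most $m^2$, let $\mathcal W$ be the convex cone generated by the $\xi^m$ with $\deg\xi\le m$ and $\xi(0)>0$.

If $\deg\eta\le m$ and $\eta(0)=0$, the closure of $\mathcal W$ contains both $\pm\eta^m=\lim_{\varepsilon\downarrow0}(\varepsilon\pm\eta)^m$. So it contains the linear span of these powers. By polarization, that span contains every product of $m$ of the monomials $t,\dots,t^m$, and hence $t^m,\dots,t^{m^2}$.

Every polynomial $h$ with $h(0)>0$ agrees modulo $t^m$ with some $\xi^m$: take for $\xi$ a Taylor polynomial of $h^{1/m}$. The closure of $\mathcal W$ therefore contains the open half-space $h(0)>0$. A convex set in finite dimension contains the interior of its closure, so $1+t\in\mathcal W$. Rescale to obtain $\xi_a(0)=1$. ∎

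**Lemma 3.9.** *Let $f$ be a nonconstant polynomial, nondecreasing on $I$, with $f(z)=f'(z)=0$ at some $z\in[0,1)$. Let $m$ be the multiplicity of this zero of $f$, and let $Z$ be the set of the other zeros of $f'$ in $I$. Call a polynomial $\psi$* reduced *if $\psi(z)=0$, $\psi'\ge0$ on $I$, and the zero set of $\psi'$ in $I$ is $Z$.*

(a) *If $z=0$, then $f$ is a positive combination of products of reduced polynomials.*

(b) *If $z>0$, then $m$ is odd and $f$ is a positive combination of $m$th powers of reduced polynomials.*

*Proof.* Since $f$ is strictly increasing, $m$ is odd when $z>0$. In both cases $f=(x-z)^mQ$ with $Q>0$ on $I$. Put $\Phi=(x-z)Q^{1/m}$, a smooth function with $\Phi^m=f$.

Let $e_\zeta$ be the multiplicity of $\zeta\in Z$ as a zero of $f'$. Let $W=\pm\prod_{\zeta\in Z}(x-\zeta)^{e_\zeta}$, with the sign that makes $W\ge0$ on $I$. The smooth functions $h$ on $I$ for which $h'/W$ extends smoothly form an algebra $\mathcal A$.

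Below, "close" refers to the topology of uniform convergence of each derivative on $I$. Polynomials are dense in this topology. Division by a fixed polynomial is continuous on the smooth functions that it divides.

We have $\Phi'(z)>0$, and $\Phi'=f'/(m\Phi^{m-1})$ away from $z$. Thus $\Phi\in\mathcal A$ and $\Phi'/W>0$ on $I$. Consequently, *every polynomial in $\mathcal A$ that vanishes at $z$ and is close enough to $\Phi$ is reduced.*

Approximate $\Phi'/W$ by a polynomial, multiply by $W$, and integrate from $z$. This gives a polynomial $\varphi_1=(x-z)\pi_1\in\mathcal A$ close to $\Phi$, with $\pi_1>0$ on $I$. For small $\varepsilon>0$, put $\pi_2=\pi_1+\varepsilon W^2$ and $\varphi_2=(x-z)\pi_2\in\mathcal A$. All zeros of $W$ lie in $I$, so $\pi_1$ and $\pi_2$ are coprime.

Consider the equation
$$\pi_1^mr_1+\pi_2^mr_2=2Q-\pi_1^m-\pi_2^m.\tag{6}$$
It has the smooth solution $R_i=Q/\pi_i^m-1$, which is close to $0$. This solution lies in $\mathcal A$, because $R_i=f/\varphi_i^m-1$ near each point of $Z$. By coprimality, (6) also has a polynomial solution $(b_1,b_2)$. Hence, for a smooth function $V$,
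$$R_1=b_1+\pi_2^mV,\qquad R_2=b_2-\pi_1^mV.$$

Replace $V$ by a close polynomial with the same derivatives up to order $e_\zeta$ at each $\zeta\in Z$. Such a polynomial is obtained by approximation followed by a Hermite interpolation correction. We get polynomials $r_1,r_2\in\mathcal A$ that solve (6), so that
$$f=\tfrac12\varphi_1^m(1+r_1)+\tfrac12\varphi_2^m(1+r_2).$$
Here $(\varphi_i,r_i)$ can be made arbitrarily close to $(\Phi,0)$.

For (a), both $\varphi_i$ and $\varphi_i(1+r_i)$ are then reduced. For (b), Lemma 3.8 gives
$$f=\tfrac12\sum_{i,a}\lambda_a\big(\varphi_i\,\xi_a(r_i)\big)^m.$$
The $\xi_a$ depend only on $m$, so each $\varphi_i\xi_a(r_i)$ is close to $\Phi$ and is reduced. ∎

**Theorem 3.10.** *Let $f$ be a nonconstant polynomial in one variable.*

(a) *$f\in\mathcal C$ if and only if $f'>0$ on $(0,1)$.*

(b) *If $f$ is nondecreasing on $I$, it has a monotonic algorithm without divisions.*

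*Proof.* (a) By induction on formulas, every $g\in\mathcal S$ satisfies $0<g<1$ and $g'>0$ on $(0,1)$. This proves necessity.

For sufficiency, use induction on the number of endpoints at which $f'$ vanishes. If there are none, apply Theorem 3.6. The map $f(x)\mapsto-f(1-x)$ preserves $\mathcal C$, because $g(x)\mapsto1-g(1-x)$ exchanges products and joins. So we may assume that $f'(0)=0$ and $f(0)=0$. The reduced polynomials of Lemma 3.9(a) lie in $\mathcal C$ by induction and vanish at $0$. They are therefore positive combinations of members of $\mathcal S$, and so are their products.

(b) Use induction on the number of zeros of $f'$ in $(0,1)$. If there are none, apply (a). Otherwise apply Lemma 3.9(b) to $f-f(z)$ at one such zero $z$, followed by Theorem 2.1(b). ∎

In particular, the polynomials called "achievable through convex combinations" in [8] are exactly those with $f(0)=0$, $f(1)=1$ and $f'>0$ on $(0,1)$.

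### 3.5 A necessary condition

View an algorithm as a graph with one edge for each operand. The *weight* of an edge is the partial derivative of the operation with respect to that operand, at the exact values. The weight of a path is the product of its edge weights. By the chain rule, $\partial_iv$ is the sum of the weights of the paths from $x_i$ to the node $v$.

Call $x\in(0,1)^n$ *generic* if it is not a zero of the reduced numerator or denominator of any node that is not identically zero.

**Lemma 3.11.** *In an eventually monotonic algorithm, every path from an input to an output has nonnegative weight at every generic point.*

*Proof.* Suppose that a path from $x_i$ has negative weight at a generic point $x^*$. Perform every operation exactly and pass the operands on the path unrounded. Round every other operand to nearest in precision $q\ge p$. This is an arithmetic of precision $p$.

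Vary only $x_i$. As $q\to\infty$, the computed values converge to the exact ones uniformly near $x_i^*$. So we can fix $q$ and an open interval on which no division by zero occurs and the path weight, formed from the computed operands, is negative.

Now go through the operations in order, shrinking the interval so that every computed value is a rational function of $x_i$ and every rounded operand is constant. This is possible because a nonconstant rational function takes a value at which rounding to nearest is locally constant.

On the final interval, only the chosen path transmits changes in $x_i$. The derivative of the computed output is its negative weight, a contradiction. ∎

Call the nonconstant outputs *active*, and recursively call every nonconstant operand of an active node active. Here "nonconstant" refers to the exact rational function.

An edge into a nonconstant node has nonzero weight at generic points. So each active node $v$ has a path of nonzero weight to an output. Appending this path and using Lemma 3.11 gives:

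> **(P)** At a generic point, no two paths from inputs to an active node $v$ have weights of opposite signs. In particular, $\nabla v$ is nonzero and has no two components of opposite signs.

**Theorem 3.12.** *All polynomials of degree at most $d$ that are nondecreasing on $I^n$ have monotonic algorithms if and only if $n=1$ or $d\le2$. For $n\ge2$, the nondecreasing polynomial*
$$f=(x_1-x_2)^3+3x_2$$
*has no eventually monotonic algorithm, even with divisions.*

*Proof.* The case $n=1$ is Theorem 3.10. For a nondecreasing quadratic, rewrite each term $-ax_ix_j$ with $a>0$, including those with $i=j$, as $a(x_i\vee x_j)-ax_i-ax_j$. The resulting coefficient of $x_i$ is the minimum on $I^n$ of the $i$th partial derivative, which is nonnegative. So the quadratic lies in $\mathcal C_2$.

The stated cubic has $\partial_1f=3(x_1-x_2)^2\ge0$ and $\partial_2f=3-3(x_1-x_2)^2\ge0$ on $I^n$. Suppose that it has an eventually monotonic algorithm. Starting at the output, repeatedly pass to an operand that depends on $x_1$. This traces a path from $x_1$ through active nodes.

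By Lemma 3.11, the weight of this path lies between $0$ and $3(x_1-x_2)^2$ at generic points. It is therefore a nonzero rational function with positive order of vanishing along $x_1=x_2$. It is also a constant times a product of integer powers of active nodes. Hence some active node has the form $v=(x_1-x_2)^kq$ with $k\ne0$, where $x_1-x_2$ divides neither the numerator nor the denominator of $q$.

Choose a point of $(0,1)^n$ with $x_1=x_2$ at which $q$ is finite and nonzero. Near that point,
$$\frac{\partial_1v}v=\frac k{x_1-x_2}+O(1),\qquad\frac{\partial_2v}v=-\frac k{x_1-x_2}+O(1).$$
These have opposite signs at sufficiently close generic points, contradicting (P). ∎

### 3.6 The cost of monotonicity

For a polynomial $f$ and $X\subseteq\{1,\dots,n\}$, let $B_f(X)$ be true when some monomial of $f$ involves only variables indexed by $X$. A *monotone Boolean circuit* consists of two-input AND and OR gates.

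**Theorem 3.13.** *Suppose that an eventually monotonic algorithm with $R$ operations evaluates a collection of nonzero polynomials without constant terms. Then one monotone Boolean circuit with at most $R$ gates computes $B_f$ for all these polynomials $f$.*

*Proof.* Fix a generic point $y$. For positive integers $a_1,\dots,a_n$, consider the curve $x_i=y_it^{a_i}$ with $0<t\le1$. It passes through $y$, so all but finitely many of its points are generic.

By (P), each active node $v$ is a nonconstant rational function of $t$. As $t\to0$, it has one of the forms
$$v=L_v+c_vt^{\nu_v}(1+o(1)),\qquad v=c_vt^{-\nu_v}(1+o(1)),$$
with $c_v\ne0$ and $\nu_v\ge1$. In the second case put $L_v=\infty$. We show by induction that $L_v$, and the rule that produces $\nu_v$ from the operands, do not depend on $a$.

An input has $L=0$ and $\nu=a_i$. Negation, taking a reciprocal, and an operation with a constant leave $\nu$ unchanged and transform $L$ in a fixed way. It remains to treat sums and products of two nonconstant quantities $g$ and $h$.

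By (P), the two contributions to the derivative with respect to $t$ have the same sign for small $t$. For a sum, this means that $g'$ and $h'$ have the same sign. For a product, it means that $g'/g$ and $h'/h$ do. Leading terms therefore cannot cancel, and we obtain the following rules.

| Operation | Limits of the operands | New $\nu$ |
|---|---|---|
| sum | both finite | $\min(\nu_g,\nu_h)$ |
| sum | only $L_g$ infinite | $\nu_g$ |
| sum | both infinite | $\max(\nu_g,\nu_h)$ |
| product | both finite and nonzero | $\min(\nu_g,\nu_h)$ |
| product | only $L_g$ in $\{0,\infty\}$ | $\nu_g$ |
| product | both $0$ or both $\infty$ | $\nu_g+\nu_h$ |

A product with limits $0$ and $\infty$ cannot occur, because the logarithmic derivatives would have opposite signs. In every case the new limit is determined by $L_g$ and $L_h$. This completes the induction.

Choose an integer $M$ greater than $2^R$ and than the degrees of the outputs. Put $a_i=1$ for $i\in X$ and $a_i=M$ otherwise. At the $j$th operation, if it is active, $\nu$ is either at most $2^j$ or at least $M$. For the predicate $\nu<M$, a minimum therefore acts as OR, while a maximum or a sum acts as AND. We obtain a circuit with at most one gate for each operation.

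For an output $f$, the powers of $t$ below $M$ come exactly from the monomials supported in $X$. We may choose $y$ so that, for every $X$, no nonzero homogeneous part of the sum of these monomials vanishes at $y$. Then $\nu_f<M$ if and only if $B_f(X)$ is true. ∎

**Corollary 3.14.** *An eventually monotonic algorithm for the product of two $k\times k$ matrices with entries in $I$ has at least $2k^3-k^2$ operations. The classical algorithm is monotonic and attains this bound.*

*Proof.* The functions $B_f$ are the entries of the Boolean matrix product. Every monotone circuit for that product has at least $k^3$ AND gates and $k^3-k^2$ OR gates [15], [16]. The classical algorithm is monotonic by Theorem 2.1. ∎

**Corollary 3.15.** *There are polynomials in $n$ variables with nonnegative coefficients that can be evaluated in $n^{O(1)}$ operations, with an absolute constant in the exponent, but for which every eventually monotonic algorithm needs $n^{\Omega(\sqrt{\log n})}$ operations.*

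*Proof.* Cavalar et al. [17, Theorem 1.4] give polynomials $P$ with nonnegative coefficients and polynomial-size arithmetic circuits for which $B_P$ needs monotone Boolean circuits of that size. Subtract any constant term and apply Theorem 3.13. (Their polynomials are determinants $\det(A\,\mathrm{diag}(x)A^{T})$, which have no constant term.) ∎

## 4 Discussion

### 4.1 Where the results apply

The monotonicity of our algorithms uses only that roundings are nondecreasing and fix $0$ and $1$. It therefore survives gradual underflow, flushing to zero, contraction into fused multiply–add operations, and evaluation in wider formats.

The final inner product in (2) can be computed by any adder of Classes I–III in [1]. A Class IV adder, which aligns all addends to the largest exponent and truncates them, can also be used. Include a constant addend large enough to fix the alignment exponent, and subtract it afterwards. Each addend is then truncated on a fixed grid, which preserves order at some cost in accuracy.

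Theorem 3.6 also has a consequence for interval arithmetic. On subintervals of $I$, the interval versions of $ab$ and $a\vee b$ map lower endpoints to lower endpoints and upper endpoints to upper endpoints. Exact interval evaluation of (2) therefore returns the true range of $f$ on every sub-box of $I^n$, although each variable may occur many times.

Other boxes are handled by the substitution $(x-a)/(b-a)$ in each variable. In precision $p$ it is monotonic with values in $I$ whenever $a$, $b$ and $b-a$ belong to $\mathbb F_p$.

### 4.2 Limitations

The exponent in Theorem 3.6 is large and grows with $n$, and we give no size bound in Corollary 3.7 or Theorem 3.10. For a single fixed format, extra precision [5] will usually be cheaper than the general construction. Short identities such as (1) can be sought by linear programming over $\mathcal C_D$.

The negative results concern straight-line programs that must tolerate real inputs and separately rounded operands. They do not cover programs with comparisons, or programs that rely on one fixed format, for example through error-free transformations.

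## 5 Conclusion

The argument that makes IEEE 754 summation monotonic extends to every polynomial with positive partial derivatives on the unit cube, and to every nondecreasing polynomial on the unit interval, once the polynomial is suitably rewritten. No extra precision is required. In the mixed-precision model studied here, this guarantee has two limits: vanishing derivatives can make it unattainable for a cubic in two variables, and it rules out any saving over classical matrix multiplication. Characterizing the multivariate polynomials with vanishing derivatives that admit monotonic algorithms remains open.
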